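# Spectral Learning of Isolated Components in an Arbitrary Background

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for spectral learning are governed by the worst part of the model, such as the smallest singular value of a conditional probability matrix, the smallest weight, or the smallest eigengap. We show that a component of a three-view mixture can be learned to an accuracy that depends on that component alone. Let it have weight $w$, and let its conditional distributions in two views lie at distances $\rho_x,\rho_z$ from the spaces spanned by the rest of the distribution. The rest is otherwise arbitrary. Given a bound $\epsilon$ on the noise, measured by operator norms of its unfoldings and of one marginal, a randomized polynomial-time algorithm returns at most $2p$ candidates, where $p$ is the rank of the noiseless two-view marginal. For every component with $w\rho_x\rho_z\ge C\epsilon$, some candidate is within Euclidean distance $C\epsilon/(w\rho_x\rho_z)$ of its conditional distribution in the remaining view. The constant $C$ is absolute, no eigengap is needed, and the rate is optimal in the worst case. Eigenvalue and Schur decompositions can have constant error on inputs where this bound is exponentially small.

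## 1 INTRODUCTION

Chang (1996) observed that the parameters of a mixture of product distributions are the joint eigenvalues of matrices computed from its three-view marginal. This underlies spectral algorithms for phylogenies, hidden Markov models and other latent variable models (Mossel and Roch, 2006; Anandkumar et al., 2012, 2014). Their weak point is sensitivity to ill-conditioning and misspecification. Colombo and Vlassis (2015) addressed it by replacing diagonalization with a Schur decomposition. They state a first-order error bound that is linear in the condition number of a conditional probability matrix and inverse in an observable eigengap. They also ask whether random projections and simultaneous triangularization could do better.

However mild the dependence on a global condition number, two nearly collinear components make such a bound vacuous for all the others. Global assumptions also appear in the analyses of Jennrich's algorithm (Goyal et al., 2014; Bhaskara et al., 2014a), of joint diagonalization and triangularization (Kuleshov et al., 2015; Colombo and Vlassis, 2016), and in the robust Kruskal theorem (Bhaskara et al., 2014b). Ma et al. (2016) tolerate a dimension-free noise level for orthonormal components, and He and Kressner (2024) remove the eigengap for nearly commuting symmetric matrices. Zou et al. (2013) allow a background, but use a separate sample from it. Tang et al. (2026) study optimal estimation of the joint distribution itself.

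The closest result we know is due to He et al. (2024). For a semisimple joint eigenvalue of a commuting family, they bound the error of a two-sided Rayleigh quotient by the individual condition number times the noise, plus a second-order term. That term depends on the rest of the spectrum. Lotz and Noferini (2020) treat individual eigenvalues of singular problems under small random perturbations.

In this article we assume nothing about the rest of the distribution except that it stays away from the component of interest in two views. It may be ill-conditioned, carry almost all the mass, have more components than there are symbols, or produce singular or non-commuting observable matrices. Under worst-case noise of known size, we recover the component within an absolute constant times its own noise-to-signal ratio, as a member of a short list (Theorem 1). To our knowledge, no earlier algorithm has such a guarantee.

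This cannot be obtained from a sharper analysis of eigenvalues, because the background can drive *every* eigenvalue of the observed matrices far from the parameter we want (Section 3). We search instead for points that have both a left and a right approximate eigenvector. The main step of the proof shows that few such points can be well separated. The constants and the degree of the running time are large, so the contribution is theoretical.

## 2 SPECTRAL LEARNING VIA TWO-SIDED WITNESSES

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. Running times count real arithmetic operations, standard matrix factorizations and Gaussian samples.

**The model.** We observe a probability tensor $\hat P\in\mathbf R^{d\times m\times d}$, with slices $T_i=\hat P_{\cdot i\cdot}$ and marginal $T_0=\sum_iT_i$. Sums over $i$ always start at 1. Write $\hat P=P+E$, define $P_i,P_0,E_i,E_0$ likewise, and measure the noise by

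$$\nu(E)=\max\Big\{\Big\|\sum_iE_iE_i^T\Big\|,\Big\|\sum_iE_i^TE_i\Big\|\Big\}^{1/2}+\|E_0\|.\tag{1}$$

A *splitting* of $P$ is any identity

$$P=w\,x\otimes y\otimes z+B,\tag{2}$$

where $w>0$, the vectors $x,y,z$ are probability vectors, and the background $B$ is any real tensor. Let $\rho_x$ be the distance from $x$ to the span of the fibers $B_{\cdot ik}$. Define $\rho_y,\rho_z$ in the same way for the other two modes.

**The approach in brief.** Suppose that $E=0$. Choose unit vectors $u,v$ orthogonal to the background in the first and third modes, with $u^Tx=\rho_x$ and $v^Tz=\rho_z$. They are left and right null vectors of every $T_i-y_iT_0$, and $u^TT_0v=w\rho_x\rho_z$. These relations are stable under noise even when eigenvalues are not. Define the *strength* of a point $y\in\mathbf R^m$ at tolerance $\epsilon$ by

$$\alpha(y)=\max\Big\{u^TT_0v:\ \|u\|,\|v\|\le1,\ \sum_i\|(T_i-y_iT_0)v\|^2\le\epsilon^2,\ \sum_i\|(T_i-y_iT_0)^Tu\|^2\le\epsilon^2\Big\}.\tag{3}$$

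For a single matrix, such two-sided residuals were studied by Kahan et al. (1982). We locate the strong points by a coarse-to-fine search in random subspaces of logarithmic dimension, and then join the results.

**Detailed description.** The search needs a test that accepts the neighbors of a strong point. Put

$$A_i=\begin{pmatrix}0&T_i\\T_i^T&0\end{pmatrix},\qquad i=0,\dots,m.$$

A *witness* for a center $c\in\mathbf R^m$ and a radius $r>0$ is a real matrix $W$ with $2d$ rows, together with real symmetric matrices $H_1,\dots,H_m$, such that

$$\begin{gathered}\|W\|_F\le1,\qquad \sum_iH_i^2\preceq r^2I,\qquad \operatorname{tr}(W^TA_0W)\ge\epsilon/r,\\ \sum_i\|A_iW-A_0W(c_iI+H_i)\|_F^2\le\epsilon^2.\end{gathered}\tag{4}$$

A witness resembles a partial Schur form, in that it describes one cluster and ignores the remaining spectrum. The $H_i$ need not commute.

Witnesses can be found by a moment relaxation in the style of Lasserre (2001). Its variable is a positive semidefinite block matrix $\Omega=(\Omega_{ij})_{i,j=0}^m$ with blocks of order $2d$, which we factor as $\Omega_{ij}=W_iW_j^T$. We maximize $\operatorname{tr}(A_0\Omega_{00})$ subject to

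$$\begin{gathered}\operatorname{tr}\Omega_{00}\le1,\qquad\Omega_{0i}=\Omega_{i0},\qquad\sum_i\Omega_{ii}\preceq r^2\Omega_{00},\\ \sum_i\|(A_i-c_iA_0)W_0-A_0W_i\|_F^2\le\epsilon^2.\end{gathered}\tag{5}$$

The last constraint is linear in $\Omega$. The procedure TEST$(c,r)$ computes a feasible point whose value is within $\epsilon/r$ of the optimum, and accepts if that value is at least $\epsilon/r$.

Fix $K=12000$. The procedure SEARCH applies to $T_0$ and $q$ further matrices, and runs TEST with tolerance $2\epsilon$ in place of $\epsilon$. It starts from $\mathcal L(2)=\{0\}\subset\mathbf R^q$. For $r=1,\frac12,\frac14,\dots$, while $r\ge\epsilon$, it tests at radius $r$ all points of the grid $(r/\sqrt q)\mathbf Z^q$ within distance $(2K+3)r$ of $\mathcal L(2r)$. It then takes $\mathcal L(r)$ to be a maximal set of accepted points with mutual distances at least $Kr$.

---

**Algorithm 1** Spectral learning via two-sided witnesses

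**Input:** $T_0,\dots,T_m$, noise bound $\epsilon$, failure probability $\beta$

**Output:** a list of pairs $(\hat y,\hat N)$

1. Set $k=\lceil11\ln(20d^2m)\rceil$ and $b=\max\{2,\lceil m/k\rceil\}$. For steps 2–4, pad with zero slices up to index $bk$.
2. Draw a Haar orthogonal matrix $O$ of order $bk$. Cut $\sqrt b\,O$ into blocks $G_1,\dots,G_b$ of $k$ rows.
3. For $j=2,\dots,b$, stack $G_1$ and $G_j$ into $F_j$, and draw a Haar orthogonal $Q_j$ of order $2k$. Run SEARCH on $T_0$ and the matrices $\sum_i(Q_jF_j)_{li}T_i$, $l=1,\dots,2k$. Multiply the returned points by $Q_j^T$ to obtain lists $\mathcal L_j(r)\subset\mathbf R^k\times\mathbf R^k$.
4. For each $r$ at which these lists are nonempty, and each $(g,g')\in\mathcal L_2(r)$, choose $(h_j,h_j')\in\mathcal L_j(r)$ with $h_j$ nearest to $g$. Record the candidate $b^{-1}(G_1^Tg+\sum_{j\ge2}G_j^Th_j')$.
5. Run steps 2–4 independently $\lceil\log_2(1/\beta)\rceil$ times in all. Project every candidate onto the unit ball of $\mathbf R^m$.
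6. The *radius* $r(c)$ of a candidate $c$ is the least power of two in $[\epsilon,\frac14]$ at which TEST accepts it, on the original matrices with tolerance $\epsilon$. Discard $c$ if there is none.
7. In order of increasing radius, keep $c$ if it is at distance at least $Kr(c)$ from all points already kept.
8. For each kept $c$, take its witness $W=\binom UV$ from Lemma 1, and the leading singular triple $(\sigma,f,g)$ of $U^TT_0V$. Output $\hat y=c$ and $\hat N=\sigma^{-1}(T_0Vg)(T_0^TUf)^T$.

---

Our main result is as follows.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\hat P$ be a probability tensor and $\epsilon,\beta\in(0,1)$. Algorithm 1 runs in time polynomial in $d$, $m$, $\log(1/\epsilon)$ and $\log(1/\beta)$. With probability at least $1-\beta$, the following hold simultaneously for every $P$ with $\nu(\hat P-P)\le\epsilon$ and every splitting (2) of $P$.*

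*(a) The list has at most $2\operatorname{rank}P_0$ members.*

*(b) If $w\rho_x\rho_z\ge C\epsilon$, some member satisfies*

$$\|\hat y-y\|\le\frac{C\epsilon}{w\rho_x\rho_z}.\tag{6}$$

*(c) If moreover $w\rho_x\rho_y\rho_z\ge C\epsilon$, some member satisfies both (6) and*

$$\|\hat N-wxz^T\|_F\le\frac{C\epsilon}{w\rho_x\rho_y\rho_z}\,\|wxz^T\|_F.$$

*(d) Suppose that $P$ is a mixture with conditional probability matrices $X,Y,Z$, that $X$ and $Z$ have full column rank, and that $\mu=w_{\min}\sigma_{\min}(X)\sigma_{\min}(Z)\ge C\epsilon$. Then every listed $\hat y$ is within $C\epsilon/\mu$ of a column of $Y$.*

It follows from a statement about arbitrary matrices, which involves no model.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $T_0,\dots,T_m$ be any real $d\times d$ matrices of norm at most one, let $\epsilon,\beta\in(0,1)$, and let $p$ be the number of singular values of $T_0$ exceeding $\epsilon$. Algorithm 1 keeps at most $2p$ points, in the time stated above. With probability at least $1-\beta$, for every $y$ with $\|y\|\le1$ and $\alpha(y)\ge C_0\epsilon$, some kept point $c$ satisfies*

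$$\max\{\|c-y\|,\ r(c)\}\le C_0\,\epsilon/\alpha(y).$$

*Proofs.* See the appendix. □

For comparison, consider the setting of Colombo and Vlassis (2015), where $m=d$ and the matrices $\hat M_i$ are within Frobenius distance $\Delta$ of $X\operatorname{diag}(Y_{i1},\dots,Y_{id})X^{-1}$. Their first-order bound on each entry is proportional to $\Delta$ times the condition number of $X$, divided by an eigengap. Apply Theorem 2 with $T_0=I$, $T_i=\hat M_i$ and $\epsilon=\sqrt d\,\Delta$, all divided by a common factor. The whole $j$th column of $Y$ is then within

$$C_0\,\kappa_j\sqrt d\,\Delta,\qquad\kappa_j=\|Xe_j\|\,\|e_j^TX^{-1}\|,$$

of the list, whenever this bound is at most one. The gap and the remainder term are gone. The number $\kappa_j$ is at most the condition number of $X$, and can be arbitrarily smaller.

The noise may include both sampling error and misspecification. Let $\hat P$ be the empirical distribution of $n$ independent draws from a distribution at $\ell_1$ distance $\epsilon_0$ from $P$. We have $\nu(E)\le\|E\|_F+\|E_0\|_F$, and an empirical distribution has mean squared Euclidean error at most $1/n$. By Markov's inequality, $\epsilon=2\epsilon_0+20/\sqrt n$ is a valid noise bound with probability $0.99$. Misspecification that can be placed in $B$ enters (6) only through $\rho_x$ and $\rho_z$, whatever its mass.

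## 3 EXAMPLES

**Eigenvalues can lose the component.** Let $d\ge3$, $m=2$ and $\tau=2^{-d}$. Index coordinates by $0,\dots,d-1$. Let $S$ be the weighted cyclic shift with $S_{j,j+1}=1$ for $1\le j\le d-2$ and $S_{0,1}=S_{d-1,0}=\tau$. Take

$$T_1=w(\tfrac12I+S),\qquad T_2=\tfrac w2I,$$

with $w$ chosen to make the total mass one. Treat the two entries $w\tau$ as noise, so that $\nu(E)=2w\tau$. There is a splitting with $x=z=e_0$, $y=(\frac12,\frac12)$ and $\rho_x=\rho_z=1$. For large $d$, Theorem 1 gives error at most $2C\,2^{-d}$.

The observable matrices are $\hat M_2=T_2T_0^{-1}=\frac12(I+S)^{-1}$ and $\hat M_1=I-\hat M_2$. Since $S^d=\tau^2I$, every eigenvalue $\lambda$ of $S$ has modulus $\frac14$. Every eigenvalue of $\hat M_2$ therefore differs from $\frac12$ by $|\lambda|/(2|1+\lambda|)\ge\frac1{10}$. A linear combination with simple spectrum is a nonconstant affine function of $\hat M_2$, so its complex Schur basis or eigenbasis triangularizes $\hat M_2$. All the resulting diagonal entries are thus off by at least $\frac1{10}$.

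**The rate (6) is optimal.** Let the three views and a uniform hidden variable $h$ take values $\pm1$. Fix $0<a,b\le\frac12$. For $t\in[1,2]$, give the views conditional means $ath$, $h/t$ and $bth$. The joint distribution is

$$P^{(t)}(s_1,s_2,s_3)=\tfrac18\,(1+a\,s_1s_2+b\,s_2s_3+abt^2s_1s_3).$$

For the component $h=1$ we have $\rho_x\in[at,\sqrt2at]$ and $\rho_z\in[bt,\sqrt2bt]$, so $ab/2\le w\rho_x\rho_z\le4ab$. Also $\nu(P^{(t)}-P^{(1)})\le6ab(t-1)$.

If $\epsilon\le6ab$, the observation $P^{(1)}$ is therefore consistent with every $t\in[1,1+\epsilon/(6ab)]$. Over this range $y$ sweeps a segment of length at least $\epsilon/(17ab)$. Any list of $2\operatorname{rank}P_0=4$ points misses some point of the segment by at least $\epsilon/(272\,w\rho_x\rho_z)$.

**The unfolding norm cannot be replaced by the injective norm.** Suppose that (3) bounded the residuals only for each unit linear combination of the slices separately. Theorem 2 would then be false, even for lists of polynomial length.

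To see this, put $S_i=e_0e_i^T+e_ie_0^T$ on $\mathbf R^{m+1}$. On $(\mathbf R^{m+1})^{\otimes n}$, let $T_0=I$, and let $T_i$ be the average of $S_i$ acting on each of the $n$ factors. For a unit vector $y$ take $u=v=((1,y)/\sqrt2)^{\otimes n}$. For every unit $\theta$, the squared residual $\|\sum_i\theta_i(T_i-y_iI)v\|^2$ is the variance of an average of $n$ independent variables in $[-1,1]$, and so is at most $1/n$.

Every unit vector would thus have strength one at tolerance $n^{-1/2}$. For fixed $n\ge4C_0^2$, the list would have to cover the sphere within distance $\frac12$. This takes $e^{\Omega(m)}$ points, whereas $d=(m+1)^n$.

## 4 CONCLUSIONS

Given a noise bound, a component that is isolated in two views and lies above the noise level can be list-recovered in polynomial time, at the worst-case optimal rate for its own conditioning. No other property of the distribution affects the accuracy. If the component is sufficiently isolated in all three views, its entire rank-one term is recovered. We leave open whether the list can be shortened from $2p$ to $p$ with an absolute constant, and whether a practical iteration can replace the grid search.

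## Appendix - Proofs of Theorems 1 and 2

We use two published inequalities.

*Powers and Størmer (1970).* For positive semidefinite $S,S'$, one has $\|S-S'\|_F^2\le\|S^2-S'^2\|_*$.

*Dasgupta and Gupta (2003, Lemma 2.2).* Let $L$ be the squared length of the first $q<N$ coordinates of a uniform unit vector in $\mathbf R^N$. Then $\Pr(L\le tq/N)$ for $0<t<1$, and $\Pr(L\ge tq/N)$ for $t>1$, are at most $\exp(\frac q2(1-t+\ln t))$.

**Lemma 1.** *If $\|c-y\|\le r$ and $\alpha(y)\ge2\epsilon/r$, then* TEST$(c,r)$ *accepts. Whenever it accepts, a witness for $(c,r)$ can be computed.*

*Proof.* Let $u,v$ attain (3), and put $\xi=(u,v)/\sqrt2$. Then

$$\|\xi\|\le1,\qquad\xi^TA_0\xi=\alpha(y),\qquad\sum_i\|(A_i-y_iA_0)\xi\|^2\le\epsilon^2.\tag{7}$$

Thus $W_0=\xi$, $W_i=(y_i-c_i)\xi$ is feasible in (5) with value $\alpha(y)$. This proves the first claim.

Conversely, take an accepted solution. Let $W_0^+$ be the pseudoinverse, and set $\Pi=W_0^+W_0$ and

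$$H_i=W_0^+\Omega_{i0}(W_0^+)^T=W_0^+W_i\Pi.$$

Since $\Omega_{i0}=\Omega_{0i}=W_0W_i^T$, the matrix $H_i$ is symmetric and $W_0H_i=W_i\Pi$. Moreover,

$$\sum_iH_i^2\preceq W_0^+\Big(\sum_i\Omega_{ii}\Big)(W_0^+)^T\preceq r^2\Pi.$$

With $W=W_0$, the residuals in (4) are those in (5) multiplied on the right by the projection $\Pi$. Hence (4) holds. □

The next lemma is a multivariable relative of the Sylvester equation bound of Bhatia et al. (1983). Its constant does not depend on the number of variables. We pass from the Frobenius norm to the trace norm through a square root, an idea used by Matoušek (1997) for Poincaré inequalities on graphs. The continuity estimate is a weak form of that of Ricard (2015), and we prove it directly.

Suppose that each index $a$ carries a center $c_a\in\mathbf R^m$ and symmetric matrices $H_{a,i}$ with $\sum_iH_{a,i}^2\preceq r_a^2I$. For a standard Gaussian $\theta\in\mathbf R^m$ and a finite index set $\mathcal I$, write

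$$H_a(\theta)=\sum_i\theta_iH_{a,i},\qquad D_{\mathcal I}=\bigoplus_{a\in\mathcal I}\big((\theta\cdot c_a)I+H_a(\theta)\big).$$

**Lemma 2.** *Suppose that $\|c_a-c_b\|\ge\delta>0$ and $r_a,r_b\le\delta/8$ for all $a\in\mathcal I$, $b\in\mathcal J$. Then every block matrix $\Gamma=(\Gamma_{ab})_{a\in\mathcal I,b\in\mathcal J}$ satisfies*

$$\|\Gamma\|_*\le\frac{200}\delta\,\mathbb E\|D_{\mathcal I}\Gamma-\Gamma D_{\mathcal J}\|_*.$$

*Proof.* Define $\Phi(G)=e^{\mathrm iD_{\mathcal I}/\delta}Ge^{-\mathrm iD_{\mathcal J}/\delta}$. With $\phi=\theta\cdot(c_a-c_b)/\delta$, block $(a,b)$ of $\Phi(G)-G$ equals

$$(e^{\mathrm i\phi}-1)G_{ab}+e^{\mathrm i\phi}\big(e^{\mathrm iH_a(\theta)/\delta}G_{ab}e^{-\mathrm iH_b(\theta)/\delta}-G_{ab}\big).$$

Here $\mathbb E|e^{\mathrm i\phi}-1|^2\ge2-2e^{-1/2}>(3/4)^2$. The second term has Frobenius norm at most $(\|H_a(\theta)G_{ab}\|_F+\|G_{ab}H_b(\theta)\|_F)/\delta$. The root mean square of this quantity is at most $(r_a+r_b)\|G_{ab}\|_F/\delta\le\|G_{ab}\|_F/4$. The triangle inequality in $L^2$, followed by a sum over blocks, gives for every fixed $G$

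$$\mathbb E\|\Phi(G)-G\|_F^2\ge\tfrac14\|G\|_F^2.\tag{8}$$

Normalize $\|\Gamma\|_*=1$. Write the polar decomposition as $\Gamma=JS^2$, with $J$ a partial isometry and $S\succeq0$, and put $G=JS$. Set

$$\Gamma'=\Phi(\Gamma),\qquad G'=\Phi(G),\qquad S'=e^{\mathrm iD_{\mathcal J}/\delta}Se^{-\mathrm iD_{\mathcal J}/\delta},\qquad s=\|\Gamma'-\Gamma\|_*.$$

Then $\Gamma'=G'S'$, and $G,G',S,S'$ all have Frobenius norm one. Since $\operatorname{tr}(J^*\Gamma)=1$, we have $\operatorname{Re}\operatorname{tr}(J^*G'S')\ge1-s$. Expanding squares gives

$$\|G'-JS'\|_F^2\le2s,\qquad\|J^*G'-S'\|_F^2\le2s.$$

Now $S^2-S'^2=J^*(\Gamma-\Gamma')+(J^*G'-S')S'$. By the Powers–Størmer inequality, $\|S-S'\|_F^2\le s+\sqrt{2s}$. Hence

$$\|G-G'\|_F^2\le2\|S-S'\|_F^2+2\|JS'-G'\|_F^2\le6s+2\sqrt{2s}.$$

By (8) and Jensen's inequality, $\frac14\le6\,\mathbb Es+2\sqrt{2\,\mathbb Es}$, which forces $\mathbb Es\ge1/200$. Finally, differentiating $e^{\mathrm itD_{\mathcal I}}\Gamma e^{-\mathrm itD_{\mathcal J}}$ on $0\le t\le1/\delta$ shows that $s\le\|D_{\mathcal I}\Gamma-\Gamma D_{\mathcal J}\|_*/\delta$. □

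**Lemma 3 (packing).** *Let $(c_a,r_a)$, $a=1,\dots,L$, have witnesses. Suppose that the radii are powers of two and that $\|c_a-c_b\|\ge K\max\{r_a,r_b\}$ for $a\ne b$. Let $\zeta\ge0$ satisfy $\zeta r_a\le\epsilon/4$ for all $a$. If $T_0$ has at most $p$ singular values exceeding $\zeta$, then $L\le2p$. In particular, taking $\zeta=0$ gives $L\le2d$.*

*Proof.* Multiply the $a$th witness matrix by $\sqrt{r_a/\epsilon}$ and call the result $W_a$. With $R_{a,i}=A_iW_a-A_0W_a(c_{a,i}I+H_{a,i})$, we have

$$\|W_a\|_F^2\le r_a/\epsilon,\qquad\sum_i\|R_{a,i}\|_F^2\le\epsilon r_a,\qquad\operatorname{tr}(W_a^TA_0W_a)\ge1.$$

Let $W=[W_1\cdots W_L]$. Split $\Gamma=W^TA_0W$ into its block diagonal part $\Gamma_{\rm diag}$ and the remainder $\Gamma_{\rm off}$. We first bound the remainder.

For a set $\mathcal I$, let $W_{\mathcal I}$ and $R_{\mathcal I}$ be the concatenations of the matrices $W_a$ and $\sum_i\theta_iR_{a,i}$ over $a\in\mathcal I$. Then $(\sum_i\theta_iA_i)W_{\mathcal I}=A_0W_{\mathcal I}D_{\mathcal I}+R_{\mathcal I}$. Because all $A_i$ are symmetric,

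$$D_{\mathcal I}\Gamma_{\mathcal{IJ}}-\Gamma_{\mathcal{IJ}}D_{\mathcal J}=W_{\mathcal I}^TR_{\mathcal J}-R_{\mathcal I}^TW_{\mathcal J}.$$

Suppose that $\mathcal I,\mathcal J$ are disjoint, with all radii equal to $2^{-s}$ on $\mathcal I$ and to $2^{-t}$ on $\mathcal J$. Since $\|MM'\|_*\le\|M\|_F\|M'\|_F$, the right side has expected trace norm at most $2\cdot2^{-(s+t)/2}\sqrt{|\mathcal I||\mathcal J|}$. Lemma 2, with $\delta=K2^{-\min(s,t)}$, yields

$$\|\Gamma_{\mathcal{IJ}}\|_*\le\frac{400}K\,2^{-|s-t|/2}\sqrt{|\mathcal I||\mathcal J|}.\tag{9}$$

Let $L_t$ be the size of the class of indices with radius $2^{-t}$. By (9), the blocks joining different classes have total trace norm at most

$$\frac{400}K\sum_{s\ne t}2^{-|s-t|/2}\,\frac{L_s+L_t}2\le\frac{2000L}K.$$

Within one class, assign each index independently and uniformly to $\mathcal I$ or $\mathcal J$. The off-diagonal part for that class is four times the expectation of $\Gamma_{\mathcal{IJ}}$ padded with zeros. By (9), its trace norm is at most $800L_t/K$. Altogether, $\|\Gamma_{\rm off}\|_*\le2800L/K\le L/4$.

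The eigenvalues of $A_0$ are the singular values of $T_0$ and their negatives. Thus $A_0\preceq A_++\zeta I$ for some $A_+\succeq0$ of rank at most $p$, and

$$\Gamma_{\rm diag}\preceq W^TA_+W+M,\qquad M=\zeta W^TW+(\Gamma_{\rm off}^2)^{1/2}\succeq0,\qquad\operatorname{tr}M\le L/2.$$

With eigenvalues in decreasing order, Weyl's inequality gives $\lambda_{j+p}(\Gamma_{\rm diag})\le\lambda_j(M)$. So the positive eigenvalues of $\Gamma_{\rm diag}$ other than its $p$ largest sum to at most $L/2$. The $p$ largest come from at most $p$ blocks. Each other block has trace at least one, and so contributes at least one to this sum. Hence $L-p\le L/2$. □

**Lemma 4.** *Each list produced by* SEARCH *has at most $2d$ points. If $\|y\|\le2$ and $y$ has strength at least $4\epsilon/r$ at tolerance $2\epsilon$, then $y$ is within $(K+1)r$ of $\mathcal L(r)$.*

*Proof.* The size bound follows from Lemmas 1 and 3 at tolerance $2\epsilon$. The covering claim is clear for $r=2$. For smaller $r$, induction puts $y$ within $(2K+2)r$ of $\mathcal L(2r)$. The grid point nearest to $y$ is within $r$ of it, so it is tested, and Lemma 1 shows that it is accepted. By maximality it is within $Kr$ of $\mathcal L(r)$. □

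**Proof of Theorem 2.** The bound on the number of kept points follows from steps 6–7, Lemma 1, and Lemma 3 with $\zeta=\epsilon$.

*Running time.* By comparing volumes, a ball of radius $(2K+3)r$ contains at most $(9K)^q$ points of the grid. Since $q=2k=O(\log(2dm))$, Lemma 4 shows that there are polynomially many tests.

Each program (5) has a bounded feasible set. Within the subspace $\Omega_{0i}=\Omega_{i0}$, this set contains a ball around the block diagonal point $\Omega_{00}=sI$, $\Omega_{ii}=sr^2I/(2m')$, where $m'$ is the number of slices. Both $s$ and the radius of the ball can be taken inverse polynomial in $d,m,1/\epsilon$. The ellipsoid method (Grötschel et al., 1988) therefore performs each test in time polynomial in $d,m,\log(1/\epsilon)$.

*One fixed point.* Fix $y$ in the unit ball with $\alpha=\alpha(y)\ge8\epsilon$, padded with zeros. Let $r$ be the power of two in $[4\epsilon/\alpha,8\epsilon/\alpha)$. Since $\alpha\le1$, we have $\epsilon\le r\le1$. We show that one run of steps 2–4 produces a candidate within $6(K+1)r$ of $y$, except with probability $1/(4d)$.

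Joining low-dimensional estimates through shared directions is a familiar device in mixture learning (Kalai et al., 2010). Here the lists may contain spurious points that depend on the projection. The rotations $Q_j$ deal with that dependence.

Let $R$ be the $2d\times bk$ matrix with columns $(A_i-y_iA_0)\xi$, where $\xi$ is as in (7). Write it as $R=\binom{R'}{R''}/\sqrt2$, so that $R'$ and $R''$ hold the two residuals in (3). For each $j\ge2$ we require two events.

1. The map $F_j$ expands $y$, and each row of $R$, by a factor of at most 2.
2. For every $(h,h')\in\mathcal L_j(r)$, we have $\|h-G_1y\|\ge\frac12\|(h,h')-F_jy\|$.

In the first event, each of the $2d+1$ conditions fails with probability at most $e^{-k/11}$. This is the Dasgupta–Gupta bound with $q=2k$ and $t=2$; when $b=2$ the conditions always hold.

For the second event, the law of $F_j$ is invariant under left multiplication by orthogonal matrices. Hence $\tilde F=Q_jF_j$ is independent of $Q_j$. Condition on $\tilde F$. This fixes the output of SEARCH, and thus the at most $2d$ differences $e$ between its points at radius $r$ and $\tilde Fy$. The differences in the second event are the vectors $Q_j^Te$, and each of them is uniform on a sphere. The same bound, with $q=k$ and $t=\frac12$, gives failure probability at most $e^{-k/11}$ for each.

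All the events therefore hold except with probability $(b-1)(4d+1)e^{-k/11}\le1/(4d)$. Assume that they do.

For the mixed matrices of step 3, the point $\tilde Fy$ has residuals $R'\tilde F^T$ and $R''\tilde F^T$, each of Frobenius norm at most $2\epsilon$. Its strength at tolerance $2\epsilon$ is thus at least $\alpha\ge4\epsilon/r$. By Lemma 4, each $\mathcal L_j(r)$ has a point within $\delta=(K+1)r$ of $F_jy$.

Let $(g,g')$ be such a point for $j=2$. The points chosen in step 4 satisfy $\|h_j-g\|\le2\delta$, so $\|h_j-G_1y\|\le3\delta$. The second event gives $\|h_j'-G_jy\|\le6\delta$. Since $O$ is orthogonal, the resulting candidate $c$ obeys

$$\|c-y\|^2=\frac1b\Big(\|g-G_1y\|^2+\sum_{j\ge2}\|h_j'-G_jy\|^2\Big)\le36\delta^2.$$

The projection in step 5 does not increase this distance. Hence

$$\|c-y\|\le48(K+1)\,\epsilon/\alpha(y).\tag{10}$$

*All points at once.* Put $K'=2^{19}\ge24(K+1)$ and $C_0=4(K+K'+KK')$. Let $\mathcal E$ be the set of $y$ in the unit ball with $\alpha(y)\ge C_0\epsilon$. For $y\in\mathcal E$, let $s(y)$ be the power of two in $[2\epsilon/\alpha(y),4\epsilon/\alpha(y))$. By Lemma 1, the pair $(y,s(y))$ has a witness.

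Go through the finitely many values of $s$ in increasing order. At each value, keep selecting points $y$ with that value whose distance from all earlier selections is at least $Ks(y)$. By Lemma 3 this stops after at most $2d$ selections. Every $y\in\mathcal E$ is then within $Ks(y)$ of a selected point $y'$ with $s(y')\le s(y)$.

The selected points do not depend on the randomness of the algorithm. One run achieves (10) for all of them with probability at least $\frac12$, so some run does with probability at least $1-\beta$. In that case $y'$ has a candidate $c$ within $K's(y')$. This number is a power of two in $[\epsilon,\frac14]$, so Lemma 1 gives $r(c)\le K's(y')$.

By step 7, some kept point of radius at most $r(c)$ lies within $Kr(c)$ of $c$. Its radius and its distance from $y$ are both at most $(K+K'+KK')s(y)\le C_0\epsilon/\alpha(y)$. □

**Proof of Theorem 1.** The slices and the marginal of a probability tensor have norm at most one. We work on the event of Theorem 2, which does not refer to $P$, and take $C$ to be a sufficiently large absolute multiple of $C_0$.

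*(a)* Since $\|E_0\|\le\epsilon$, at most $\operatorname{rank}P_0$ singular values of $T_0$ exceed $\epsilon$.

*(b)* Choose unit vectors $u,v$ orthogonal to the first-mode and third-mode fibers of $B$, with $u^Tx=\rho_x$ and $v^Tz=\rho_z$. As $\sum_iy_i=1$,

$$(T_i-y_iT_0)v=(E_i-y_iE_0)v,$$

and similarly for $u$. Since $\|y\|\le1$, both residuals in (3) are at most $\nu(E)$. Hence $\alpha(y)\ge w\rho_x\rho_z-\epsilon\ge w\rho_x\rho_z/2$. Theorem 2 gives a kept point $c$ with

$$\max\{\|c-y\|,r(c)\}\le\bar r:=\frac{2C_0\epsilon}{w\rho_x\rho_z}.$$

*(c)* Use the witness $W=\binom UV$ of this point, and put $\gamma=\bar r/\rho_y\le2C_0/C$. All implied constants below are absolute.

Let $s$ be a unit vector orthogonal to the second-mode fibers of $B$, with $s\cdot y=\rho_y$. Then $\sum_is_iT_i=w\rho_yxz^T+\sum_is_iE_i$. The matrix $\Lambda=(s\cdot c)I+\sum_is_iH_i$ is within $2\gamma\rho_y$ of $\rho_yI$, so $\Xi=\rho_y\Lambda^{-1}=I+O(\gamma)$. By (1), (4) and Cauchy–Schwarz,

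$$\|T_0V\Lambda-w\rho_yxz^TV\|_F\le2\epsilon,$$

and likewise for $U$. With $a=V^Tz$ and $a'=U^Tx$, it follows that

$$T_0V=wx(\Xi a)^T+R_1,\qquad T_0^TU=wz(\Xi a')^T+R_2,\qquad\|R_1\|_F,\|R_2\|_F\le4\epsilon/\rho_y.$$

Thus $U^TT_0V=wa'(\Xi a)^T+U^TR_1$. Its trace is at least $\epsilon/(2\bar r)$ by (4). For $\gamma\le\frac1{16}$ this gives $\sigma_0:=w\|a'\|\|\Xi a\|\ge\epsilon/(4\bar r)$, and hence $\|R_1\|_F,\|R_2\|_F\le16\gamma\sigma_0$. The singular triple of step 8 therefore satisfies

$$\sigma=(1+O(\gamma))\sigma_0,\qquad w(f\cdot a')(g\cdot\Xi a)=(1+O(\gamma))\sigma.$$

These relations force $|f\cdot a'|\ge(1-O(\gamma))\|a'\|$, so $f\cdot\Xi a'=(1+O(\gamma))f\cdot a'$.

The vectors $T_0Vg$ and $T_0^TUf$ have norm at least $\sigma$. They therefore equal $w(g\cdot\Xi a)x$ and $w(f\cdot\Xi a')z$ up to relative error $O(\gamma)$. Their outer product divided by $\sigma$ is $wxz^T$ up to relative error $O(\gamma)$, as required.

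*(d)* Write $P=\sum_hw_hx_h\otimes y_h\otimes z_h$ and $\eta=\epsilon/\mu$. Let $c$ be a kept point with radius $r$ and witness $\binom UV$, and let $D=\min_h\|c-y_h\|$. We claim that $D\le2r+6\eta$, and may assume $D>r$.

Since $\|c\|\le1$ and $r\le\frac14$, removing the noise from (4) gives

$$\sum_i\Big\|\sum_hw_hx_hz_h^TV\big((y_{h,i}-c_i)I-H_i\big)\Big\|_F^2\le9\epsilon^2.$$

Using $\sum_iH_i^2\preceq r^2I$, we obtain

$$\sum_hw_h^2\|V^Tz_h\|^2\le\frac{9\epsilon^2}{\sigma_{\min}(X)^2(D-r)^2}.$$

The same bound holds with $U^Tx_h$ and $\sigma_{\min}(Z)$. By Cauchy–Schwarz,

$$\frac\epsilon r\le2\operatorname{tr}(U^TT_0V)\le\frac{18\epsilon^2}{\mu(D-r)^2}+\epsilon.$$

Hence $(D-r)^2\le24r\eta\le(r+6\eta)^2$, which proves the claim.

Splitting off any one component gives $w\rho_x\rho_z\ge\mu$. By the proof of (b), the column nearest to $c$ is within $2C_0\eta$ of a kept point $c'$. If $c'=c$ we are done. Otherwise $Kr\le\|c-c'\|\le2r+(6+2C_0)\eta$. So $r=O(\eta)$, and hence $D=O(\eta)$. □
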